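# A Short Proof of the First Variation Formula for a Schrödinger Control Problem with a Special Gradient Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the optimal control problem of Salmanov (2025) for a damped cubic Schrödinger equation with a gradient term, where the control is a time-dependent complex potential. The domain is three-dimensional, bounded, and convex or of class $C^2$. Under the assumptions of that paper on the data, we give a short, self-contained proof of its first variation formula and of the resulting necessary optimality condition. The nonlinearity is monotone, so one $L_2$ energy inequality yields the state, its Lipschitz dependence on the control and, by the Riesz theorem, a weak conjugate state. The formula holds for every square-integrable weak conjugate state and gives a Fréchet derivative. No regularity theory for the conjugate problem is needed.

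**Keywords:** Schrödinger equation, Optimal control, Complex potential, First variation, Monotonicity

## Introduction

Control of the potential in nonlinear Schrödinger equations has been studied by Iskenderov and Yagubov (1989), Mahmudov (2010), Yildirim Aksoy et al. (2012) and others. Equations with a gradient term model charged particles in inhomogeneous media. Their solvability is treated in Yagub et al. (2018) and Iskenderov et al. (2018). For the control problem below, Salmanov (2020) studied existence and uniqueness of optimal controls. Salmanov (2025, Theorems 3 and 4) then obtained the first variation of the quality criterion and a necessary condition.

The proof in Salmanov (2025) has three inputs. It quotes $W_2^2$ estimates for the state from Iskenderov et al. (2018). It uses $W_2^2$ solvability of the conjugate problem, attributed to the Galerkin method without details, to make the conjugate state bounded. It also needs a Lipschitz estimate for the state, which is not proved there. For other nonlinear Schrödinger equations, Hintermüller et al. (2013) and Feng et al. (2014) likewise solve the conjugate problem as a separate backward evolution problem.

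The purpose of this paper is to remove that second evolution problem from the proof and to derive everything else from one inequality. A square-integrable conjugate state is enough, and the Riesz theorem supplies one at once. We use no result of the papers above, and we prove the existence of the state as well. The weak conjugate state also closes a gap: under the stated assumptions, a conjugate state with the regularity asserted in Salmanov (2025) need not exist (Remark 2).

The individual tools are known. Monotonicity of complex power nonlinearities goes back to an inequality of Liskevich and Perelmuter (1995) and was applied to equations of this kind by Okazawa and Yokota (2002). Differentiating the Galerkin system in time is a classical device (Lions, 1969), and so is solving an equation by transposition (Lions & Magenes, 1972). Expanding the functional without differentiating the state is already the approach of Salmanov (2025); a general version is given by Ito et al. (2008). Our contribution is the shorter proof obtained by combining them.

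## Method

Let $D\subset\mathbb R^3$ be a bounded domain, convex or of class $C^2$. Salmanov (2025) does not describe $D$; this is the usual setting for the $W_2^2$ solutions used there. Put $\Omega=D\times(0,T)$ and $S=\partial D\times(0,T)$. Let $H=W_2^1(0,T)\times W_2^1(0,T)$ be the real Hilbert space with inner product

$$(v,w)_H=\sum_{m=0}^1\int_0^T(v_mw_m+v_m'w_m')\,dt.$$

Given $\alpha\ge0$, $\omega\in H$ and $b_m,d_m>0$, the problem is to minimize

$$J_\alpha(v)=\|\psi_1-\psi_2\|_{L_2(\Omega)}^2+\alpha\|v-\omega\|_H^2 \tag{1}$$

over the convex set

$$V=\{v=(v_0,v_1)\in H:\ |v_m|\le b_m,\ |v_m'|\le d_m\ \text{a.e.},\ m=0,1\}.$$

The states $\psi_p$, $p=1,2$, solve the reduced problem

$$i\partial_t\psi_p+a_0\Delta\psi_p+ia_1\cdot\nabla\psi_p-a\psi_p+(v_0+iv_1)\psi_p+a_2|\psi_p|^2\psi_p=f_p\quad\text{in }\Omega, \tag{2}$$

$$\psi_p(\cdot,0)=\varphi_p, \tag{3}$$

$$\psi_1|_S=0,\qquad \partial_\nu\psi_2|_S=0. \tag{4}$$

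Let $E_1$ and $E_2$ be the subspaces of $W_2^2(D)$ defined by the Dirichlet and the Neumann condition, respectively. The constant $a_0$ is positive, the coefficients $a(x)$ and $a_1(x,t)=(a_{11},a_{12},a_{13})$ are real, and

$$\operatorname{Re}a_2<0,\qquad \operatorname{Im}a_2\ge2|\operatorname{Re}a_2|, \tag{5}$$

$$a\ \text{is measurable},\qquad 0<\mu_0\le a\le\mu_1, \tag{6}$$

$$a_{1j},\ \partial_{x_k}a_{1j},\ \partial_ta_{1j}\in L_\infty(\Omega),\qquad a_1|_S=0, \tag{7}$$

$$\varphi_p\in E_p, \tag{8}$$

$$f_p,\ \partial_tf_p\in L_2(\Omega). \tag{9}$$

We write $\|\cdot\|$ for the norm of $L_2(D)$. We regard $L_2(\Omega)$ as a real Hilbert space, with inner product $\langle u,y\rangle=\operatorname{Re}\int_\Omega u\bar y\,dx\,dt$ and norm $\|\cdot\|_\Omega$. Constants $C$ depend only on the data and on a bound for the $H$ norms of the controls involved.

Apart from the Riesz theorem and Gronwall's inequality, we use the following textbook facts (Adams & Fournier, 2003; Grisvard, 1985, Chapters 2 and 3). For $u\in E_p$,

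$$\|u\|_{L_6(D)}\le C(\|u\|+\|\nabla u\|),\qquad \|u\|_{L_\infty(D)}+\|u\|_{W_2^2(D)}\le C(\|u\|+\|\Delta u\|). \tag{10}$$

The space $L_2(D)$ has an orthonormal basis of eigenfunctions of $\Delta$ lying in $E_p$. The embedding $W_2^1(\Omega)\subset L_2(\Omega)$ is compact, and $W_2^1(0,T)\subset C[0,T]$.

Set

$$X_p=L_2(0,T;E_p)\cap W_2^1(0,T;L_2(D)),\qquad q=v_0+iv_1,$$

$$L_vy=iy_t+a_0\Delta y+ia_1\cdot\nabla y-ay+qy,\qquad F(u)=a_2|u|^2u.$$

**Definition 1.** A solution of (2)–(4) is a pair $\psi_p\in X_p\cap L_\infty(\Omega)$, $p=1,2$, with $L_v\psi_p+F(\psi_p)=f_p$ and $\psi_p(0)=\varphi_p$.

The solutions in Salmanov (2025) lie in $B_p=C([0,T];E_p)\cap C^1([0,T];L_2(D))$, which is contained in $X_p\cap L_\infty(\Omega)$. By the uniqueness proved below they coincide with ours, so the functional is the same.

The real derivative of $F$ is $F'(u)y=a_2(2|u|^2y+u^2\bar y)$. Condition (5) gives $\gamma:=2\operatorname{Im}a_2-|a_2|>0$. Hence, for $u,y\in\mathbb C$,

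$$\operatorname{Im}\big[(F'(u)y)\,\bar y\big]\ge\gamma|u|^2|y|^2\ge0. \tag{11}$$

Integrating along the segment from $u$ to $u+y$ gives

$$\operatorname{Im}\big[(F(u+y)-F(u))\,\bar y\big]\ge\gamma|y|^2\int_0^1|u+sy|^2ds\ge\frac{\gamma}{12}|y|^4. \tag{12}$$

Terms with this sign can be dropped from the energy balance.

**Lemma 1.** *Assume (6) and (7). Let $v\in H$, $y\in X_p$ and $N,g\in L_2(\Omega)$. Suppose that $\operatorname{Im}(N\bar y)\ge0$ and that $\int_D(L_vy+N-g)\bar y\,dx=0$ for almost all $t$. Then*

$$\|y(t)\|\le C\Big(\|y(0)\|+\int_0^t\|g(s)\|\,ds\Big),\qquad 0\le t\le T. \tag{13}$$

**Proof.** Take imaginary parts and integrate by parts, using $y(t)\in E_p$ and $a_1|_S=0$:

$$\frac12\frac{d}{dt}\|y\|^2+\int_D\operatorname{Im}(N\bar y)\,dx=\int_D\Big(\frac12\operatorname{div}a_1-v_1\Big)|y|^2dx+\operatorname{Im}\int_Dg\bar y\,dx. \tag{14}$$

Thus $\frac{d}{dt}\|y\|\le C\|y\|+\|g\|$ almost everywhere, and Gronwall's inequality gives (13). ∎

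**Theorem 1.** *Assume (5)–(9). For every $v\in H$, problem (2)–(4) has exactly one solution, and $|\psi_p|\le C$ almost everywhere in $\Omega$.*

**Proof.** We omit the index $p$. If $\psi$ and $\psi+z$ are solutions, then (12) and Lemma 1, with $N=F(\psi+z)-F(\psi)$ and $g=0$, give $z=0$.

For existence, let $P$ be the orthogonal projection onto the first $n$ eigenfunctions. It commutes with $\Delta$ on $E_p$. We seek $u(t)$ in the range of $P$ with

$$P\big(L_vu+F(u)-f\big)=0,\qquad u(0)=P\varphi. \tag{15}$$

This is a polynomial system of ordinary differential equations with coefficients in $W_2^1(0,T)$. It has a local solution, of class $W_2^2$ in time. Lemma 1 with $N=F(u)$ and $g=f$, applied on the interval of existence, gives $\|u\|\le C$. So $u$ exists on $[0,T]$. Here and below, $C$ is independent of $n$.

Multiply (15) by $\bar u$, integrate over $D$ and take real parts. Since $\operatorname{Re}a_2<0$, we obtain $a_0\|\nabla u\|^2\le C(1+\|u_t\|+\|\nabla u\|)$. Therefore

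$$\|\nabla u\|\le C(1+\|u_t\|). \tag{16}$$

By (10), $P\varphi$ is bounded in $W_2^2(D)$ and in $L_\infty(D)$, so (15) at $t=0$ gives $\|u_t(0)\|\le C$. Differentiating (15) in time, we get

$$P\big(L_vu_t+F'(u)u_t-g\big)=0,\qquad g=f_t-i(\partial_ta_1)\cdot\nabla u-q'u.$$

Lemma 1, together with (11) and (16), yields $\|u_t(t)\|\le C+C\int_0^t\|u_t\|\,ds$. Hence $\|u_t\|\le C$, and so $\|\nabla u\|\le C$ and $\|F(u)\|=|a_2|\,\|u\|_{L_6(D)}^3\le C$. Now (15) bounds $\Delta u=P\Delta u$ in $L_2(D)$. By (10), the functions $u$ are bounded in $X_p$ and in $L_\infty(\Omega)$.

As $n\to\infty$, a subsequence converges weakly in $X_p$ and strongly in $L_2(\Omega)$ to some $\psi$ with $|\psi|\le C$ and $\psi(0)=\varphi$. The uniform bound gives $F(u)\to F(\psi)$ in $L_2(\Omega)$. Passing to the limit in (15) against each eigenfunction, we obtain $L_v\psi+F(\psi)=f$. ∎

## Differentiability of the Functional and the Necessary Optimality Condition

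Fix $v\in H$, let $\psi_p$ be its states, and put $g_p=2(-1)^p(\psi_1-\psi_2)$. The conjugate problem is

$$i\partial_t\Phi_p+a_0\Delta\Phi_p+i\operatorname{div}(a_1\Phi_p)-a\Phi_p+\bar q\,\Phi_p+2\bar a_2|\psi_p|^2\Phi_p+a_2\psi_p^2\bar\Phi_p=g_p, \tag{17}$$

$$\Phi_p(\cdot,T)=0,\qquad \Phi_1|_S=0,\qquad \partial_\nu\Phi_2|_S=0. \tag{18}$$

The left side of (17) is the formal adjoint, with respect to $\langle\cdot,\cdot\rangle$, of the real-linear operator

$$A_py=L_vy+F'(\psi_p)y.$$

This operator maps $X_p^0=\{y\in X_p:y(0)=0\}$ into $L_2(\Omega)$.

**Definition 2.** A weak solution of (17)–(18) is a pair $\Phi_p\in L_2(\Omega)$, $p=1,2$, such that

$$\langle A_py,\Phi_p\rangle=\langle y,g_p\rangle\qquad\text{for all }y\in X_p^0. \tag{19}$$

Integration by parts shows that every solution in $B_p$, the class used by Salmanov (2025), is a weak solution. By (10) it is also bounded.

**Theorem 2.** *Under (5)–(9), the conjugate problem has a weak solution.*

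**Proof.** By (11) and Lemma 1, $\|y\|_\Omega\le C\|A_py\|_\Omega$ for $y\in X_p^0$. Hence $A_py\mapsto\langle y,g_p\rangle$ is a well-defined bounded real-linear functional on the range of $A_p$. The Riesz theorem, applied in the closure of this range, gives $\Phi_p$. ∎

We can now prove the main theorem.

**Theorem 3.** *Assume (5)–(9). Let $v\in H$, in particular any $v\in V$, and let $\Phi_1,\Phi_2$ be any weak solution of the conjugate problem. Then*

$$J_\alpha(v+w)-J_\alpha(v)=\delta J_\alpha(v,w)+R(w),\qquad R(w)=o(\|w\|_H)\quad\text{as }w\to0\text{ in }H, \tag{20}$$

*where*

$$\delta J_\alpha(v,w)=\sum_{p=1}^2\int_\Omega\Big[w_0\operatorname{Re}(\psi_p\bar\Phi_p)-w_1\operatorname{Im}(\psi_p\bar\Phi_p)\Big]dx\,dt+2\alpha(v-\omega,w)_H. \tag{21}$$

*Thus $J_\alpha$ is Fréchet differentiable, and (21) is its first variation in every direction $w\in H$. If $\Phi_1$ and $\Phi_2$ are bounded, then $R(w)=O(\|w\|_H^2)$.*

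Formula (21) is formula (34) of Salmanov (2025). In the statement of Theorem 3 there, the factor $2\alpha$ is misprinted as $1$ in the two terms containing derivatives.

**Proof.** Let $\varepsilon=\|w\|_H\le1$ and $k=w_0+iw_1$, so that $|k|\le C\varepsilon$. Let $\psi_p+z_p$ be the states for $v+w$. Subtracting the two state equations gives

$$L_{v+w}z_p+F(\psi_p+z_p)-F(\psi_p)=-k\psi_p,\qquad z_p\in X_p^0. \tag{22}$$

By (12) and Lemma 1, $\|z_p\|_\Omega\le C\varepsilon$. Expanding the cubic term, we rewrite (22) as

$$A_pz_p=-k\psi_p-r_p,\qquad r_p=kz_p+a_2\big(2\psi_p|z_p|^2+\bar\psi_pz_p^2+|z_p|^2z_p\big). \tag{23}$$

Taking $y=z_p$ in (19), we find

$$2\langle\psi_1-\psi_2,z_1-z_2\rangle=-\sum_p\langle z_p,g_p\rangle=\sum_p\langle k\psi_p+r_p,\Phi_p\rangle.$$

The sum $\sum_p\langle k\psi_p,\Phi_p\rangle$ is the integral term of (21). Expanding the two squares in (1) therefore gives the identity in (20), with

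$$R(w)=\sum_p\langle r_p,\Phi_p\rangle+\|z_1-z_2\|_\Omega^2+\alpha\varepsilon^2. \tag{24}$$

The last two terms are $O(\varepsilon^2)$. By Theorem 1, $|\psi_p|+|z_p|\le C$, so $|r_p|\le C(\varepsilon+|z_p|)|z_p|$. Apply the Cauchy–Schwarz inequality and split $\Omega$ according to whether $|\Phi_p|\le M$. For every $M>0$,

$$|\langle r_p,\Phi_p\rangle|\le C\varepsilon\|z_p\Phi_p\|_\Omega\le C\varepsilon\Big(M\varepsilon+\big\|\Phi_p\mathbf 1_{\{|\Phi_p|>M\}}\big\|_\Omega\Big).$$

The choice $M=\varepsilon^{-1/2}$ makes the right side $o(\varepsilon)$, because $\Phi_p\in L_2(\Omega)$. If $\Phi_p$ is bounded, a fixed $M$ makes it $O(\varepsilon^2)$. ∎

**Remark 1.** Suppose that the states, and a bounded conjugate state at $v$, are taken as given, as in the original formulation. Then even the uniform bound of Theorem 1 is unnecessary. Integrate (14) in time for equation (22) and keep the last term of (12). This gives $\int_\Omega|z_p|^4\,dx\,dt=O(\varepsilon^2)$. Since $|z_p|^3\le|z_p|^2+|z_p|^4$ and the fixed state $\psi_p$ is bounded, (23) gives $\|r_p\|_{L_1(\Omega)}=O(\varepsilon^2)$. Then (24) yields $R(w)=O(\varepsilon^2)$. In that formulation the proof needs only (12), Lemma 1 and (22)–(24).

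**Theorem 4.** *Assume (5)–(9), and let $v^*$ minimize $J_\alpha$ over $V$. Let $\psi_p^*$ be its states and $\Phi_p^*$ any weak solution of the corresponding conjugate problem. Then, for all $v\in V$,*

$$\sum_{p=1}^2\int_\Omega\Big[(v_0-v_0^*)\operatorname{Re}(\psi_p^*\bar\Phi_p^*)-(v_1-v_1^*)\operatorname{Im}(\psi_p^*\bar\Phi_p^*)\Big]dx\,dt+2\alpha(v^*-\omega,v-v^*)_H\ge0. \tag{25}$$

**Proof.** By convexity of $V$, we have $J_\alpha(v^*+\theta(v-v^*))-J_\alpha(v^*)\ge0$ for $0<\theta<1$. Divide by $\theta$, let $\theta\to0$ and apply Theorem 3. ∎

**Remark 2.** The following example is not used above. It shows that (5)–(9) do not guarantee a conjugate state in $B_p$, contrary to Theorem 2 of Salmanov (2025).

Take $v=0$, $a=1$, $\varphi_1=f_1=0$, $\varphi_2=1$ and $f_2=a_2-1$. Then $\psi_1=0$, $\psi_2=1$ and $g_1=2$ for any $a_1$. Let $K$ be the middle-thirds Cantor set of $[0,T]$, and let $\chi\in C_0^\infty(D)$ be real and nonzero. Put $a_1=0$ for $t\in K$, and

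$$a_1(x,t)=\big(\chi(x)\operatorname{dist}(t,K)\sin(x_1/|I|),\,0,\,0\big)$$

for $t$ in a gap $I$ of $K$. This field satisfies (7).

Suppose that $\Phi_1\in B_1$ solves (17)–(18). All terms of (17) other than $i(\operatorname{div}a_1)\Phi_1$ are continuous in $t$ with values in $L_2(D)$. So $(\operatorname{div}a_1)\Phi_1$ has a continuous representative $h(t)$. It vanishes at the endpoints of the gaps, and hence on $K$.

At the midpoint of a gap, $\operatorname{div}a_1=\frac12\chi\cos(x_1/|I|)+O(|I|)$. Let such midpoints tend to $t\in K$. The Riemann–Lebesgue lemma gives

$$0=\|h(t)\|^2=\tfrac18\|\chi\Phi_1(t)\|^2.$$

As $T$ is a limit point of $K$, it follows that $\chi\,\partial_t\Phi_1(T)=0$. But (17) at $t=T$ reads $i\partial_t\Phi_1(T)=2$, a contradiction.

## Conclusion

Under (5)–(9), on a bounded domain that is convex or of class $C^2$, the first variation formula and the necessary condition follow from monotonicity and one energy inequality. They hold for the conjugate state of Salmanov (2025) whenever it exists, and for a weak conjugate state in every case. The proof does not require continuity of the state in time with values in $W_2^2(D)$, or uniqueness of the weak conjugate state, and we assert neither. By Theorem 3, all weak conjugate states give the same derivative.

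## Recommendations

When first variations are derived for similar problems with a monotone nonlinearity, it is worth constructing the conjugate state by transposition before attempting higher estimates for it. Remark 2 shows that such estimates can fail for Lipschitz gradient coefficients even though the first variation formula holds.
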